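# Sharp Data-Driven Bounds on Variances for Detecting Degeneracy in Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Biernacki and Castellan avoid degeneracy in univariate Gaussian mixtures by discarding every EM run in which a variance falls below about $\delta^2/(2n)$, where $\delta$ is the smallest distance between two of the $n$ observations. We ask what such a floor throws away, and how high it can be placed. At every local maximum of the likelihood, each variance is at least $3/16$ of the squared local spacing of the data, and this constant is optimal. An EM run can go lower and still recover. We show that its point of no return is asymptotically $\delta^2/(2\log n)$ for a sample from a Gaussian mixture, and $\delta^2/(n+2\log(R/\delta))$ for the worst sample of range $R$. Multivariate bounds are also given.

**Key words and phrases.** Gaussian mixture, degeneracy, EM algorithm, local maximum, minimal spacing, stopping rule.

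## 1 Introduction

The likelihood of a Gaussian mixture with unequal variances is unbounded [4]. In practice one looks for its local maxima with the EM algorithm [5], and abandons the runs in which a variance seems to be heading for zero. This requires deciding when a variance is too small.

Many constraints address this problem. Ratios of variances are bounded in [7], an exponentially small deterministic floor is shown to preserve consistency in [14], and data-driven equivariant constraints are proposed in [11]. Policello [10] requires instead that each latent class contain two observations. From that requirement, Biernacki and Castellan [2] derive a lower confidence bound on the true variances, and recommend discarding the EM runs that cross it. However, a confidence bound says nothing about local maxima or about the path of an algorithm. The closest results on this path are those of Biernacki and Chrétien [3], who prove that EM is attracted, extremely fast, by a degenerate solution once it is close enough to it. Ingrassia and Rocci [8] study the multivariate case. These results are local and, to our knowledge, the highest level from which collapse is certain has not been determined.

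The present work asks how high a floor can be placed without losing a local maximum, and how high without losing a non-degenerate EM run. The two answers are different, and we obtain both with sharp constants. They show in particular that the rule of [2] discards exactly the degenerate runs, unless the range of the sample is exponentially larger than its minimal spacing.

Section 2 sets the notation and defines the point of no return. The results are stated in Section 3 and discussed in Section 4. Proofs are in Appendix A, and the lemmas they use are in Appendix B.

## 2 Linking a variance floor with what it discards

### 2.1 Likelihood and EM algorithm

Let $\mathbf X=(X_1,\dots,X_n)$ consist of $n\ge3$ distinct real numbers. They are not assumed random unless this is stated. We write

$$\delta_i=\min_{j\ne i}|X_i-X_j|,\qquad \delta=\min_i\delta_i,\qquad R=\max_{i,j}|X_i-X_j|.$$

The mixture density and the likelihood are

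$$f(x;\boldsymbol\theta)=\sum_{k=1}^g\pi_k\phi_k(x),\qquad L(\boldsymbol\theta;\mathbf X)=\prod_{j=1}^nf(X_j;\boldsymbol\theta),$$

where $\phi_k=\phi(\cdot;\mu_k,\sigma_k^2)$ is a Gaussian density. In the parameter space $\Theta$, all proportions and variances are positive.

The E-step computes

$$t_{jk}=\frac{\pi_k\phi_k(X_j)}{f(X_j;\boldsymbol\theta)},\qquad n_k=\sum_jt_{jk},\qquad p_{jk}=\frac{t_{jk}}{n_k}.$$

The M-step replaces $\pi_k$ by $n_k/n$, and $(\mu_k,\sigma_k^2)$ by the mean and variance of the sample under the weights $(p_{jk})_j$. In exact arithmetic, every $\boldsymbol\theta^{(0)}\in\Theta$ generates an infinite run $(\boldsymbol\theta^{(r)})$ in $\Theta$. We call $\boldsymbol\theta^{(r)}$ an *iterate* when $r\geq1$, and denote its smallest variance by $v_r$. The run *degenerates* if $v_r\to0$.

### 2.2 Defining the point of no return

The floor proposed in [2] is

$$B_n^*(\alpha)=\frac{\delta^2}{2\chi^2_{n-2g+1}((1-\alpha)^{1/g})}\sim\frac{\delta^2}{2n},\tag{1}$$

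where $\chi^2_\nu(\cdot)$ is the chi-square quantile function and the equivalence holds for fixed $g$ and $\alpha\in(0,1)$.

Every positive floor catches all degenerate runs. We say that a floor $B$ is *safe* if it catches no others, that is, if every run with $v_r<B$ for some $r\ge1$ degenerates. The largest safe floor is the *point of no return*

$$b_g(\mathbf X)=\inf\{v_r:\ r\ge1,\ \text{the run does not degenerate}\},$$

where the infimum extends over all starting values. The starting value itself is left out, since its variances need have no relation to the data.

## 3 Sharp bounds on variances

### 3.1 Bounding the variances of local maxima

A class containing two observations or more has empirical variance at least $\delta^2/4$. The weights $t_{jk}$ obey no such constraint, yet local maximality enforces almost the same bound.

**Proposition 1.** *Let $\boldsymbol\theta\in\Theta$ be a local maximum of the likelihood, for any sample and any $g$. Fix $k$, and let $X_i$ be an observation nearest to $\mu_k$. Then*

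$$\sigma_k^2\ \ge\ \frac3{16}\,\delta_i^2 .\tag{2}$$

*The constant $3/16$ cannot be increased, even for $g=2$.*

**Remarks**

- In particular, the floor $3\delta^2/16$ excludes no local maximum. It is about $3n/8$ times larger than $B_n^*(\alpha)$. Optimality of the constant is claimed for the local spacing $\delta_i$ in (2).
- The proof perturbs only the $k$th component and the proportions. It therefore applies under a floor to any component whose constraint is inactive. Each variance of the constrained estimator of [2] is thus either equal to $B_n^*(\alpha)$ or at least $3\delta^2/16$.

### 3.2 Locating the point of no return

A run may pass far below $3\delta^2/16$ without degenerating. We first determine how far for an arbitrary sample. Put

$$M=n+2\log(R/\delta).$$

**Proposition 2.** *(i) For every sample and every $g$,*

$$b_g(\mathbf X)\ \ge\ \frac{\delta^2}{M+7\log M+11}.\tag{3}$$

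*Once $v_r$ is below this level, it is at least halved at each further iteration.*

*(ii) There is an absolute constant $n_0$ such that, for all $n\ge n_0$, $g\ge2$ and $\rho\ge n^3$, some sample of size $n$ with $R/\delta=\rho$ satisfies*

$$b_g(\mathbf X)\ \le\ \frac{\delta^2}{M-4\log M}.$$

**Corollary.** *Fix $g\ge2$, $\alpha\in(0,1)$ and $\varepsilon\in(0,1/2)$. For large $n$, the floor $B_n^*(\alpha)$ is safe for every sample with $R/\delta\le e^{(1/2-\varepsilon)n}$, and unsafe for some sample with $R/\delta=e^{(1/2+\varepsilon)n}$. For an i.i.d. sample from a Gaussian mixture, it is unsafe with probability at most $e^{-n/2+o(n)}$.*

In the extremal samples of Proposition 2, the two closest observations are gross outliers. For a typical sample, the factor $n$ in (1) can be replaced by $\log n$, and by nothing asymptotically smaller.

**Proposition 3.** *Let $X_1,\dots,X_n$ be i.i.d. from a finite Gaussian mixture. For every fixed $g\ge2$, whether or not it is the true number of components,*

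$$\frac{2\log n}{\delta^2}\;b_g(\mathbf X)\xrightarrow{\ \mathrm{pr}\ }1\qquad\text{as }n\to\infty .$$

**Remarks**

- The floor (3) needs only the sorted sample, and depends on neither $g$ nor a confidence level.
- A solution of the likelihood equations is a constant run. The lower bounds on $b_g$ therefore hold at all stationary points, including saddle points.
- The runs proving the upper bounds on $b_g$ start with all variances at least $\delta^2/2$, so they do cross the level from above before recovering. For $g>2$, they have $g-1$ identical components.

### 3.3 Extending the bounds to several dimensions

Now let $X_1,\dots,X_n\in\mathbb R^d$, with $n\geq d+1$ and no $d+1$ observations on a hyperplane. The covariance matrices $\Sigma_k$ are unrestricted. For a unit vector $\mathbf e$, let $w(\mathbf e)$ be the smallest range of $d+1$ of the numbers $\mathbf e'X_j$. Put $w=\min_{\mathbf e}w(\mathbf e)>0$, let $R$ be the diameter of the sample, and let $v_r$ be the smallest eigenvalue among the $\Sigma_k^{(r)}$.

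**Proposition 4.** *(i) At every local maximum of the likelihood, for all $k$ and $\mathbf e$,*

$$\mathbf e'\Sigma_k\mathbf e\ \ge\ \frac{w(\mathbf e)^2}{2d+8}.$$

*The denominator cannot be replaced by a number smaller than $2d+2$.*

*(ii) Put $M_d=n+(2d+4)\log(R/w)$. If $n$ exceeds a constant depending only on $d$, the floor $w^2/(5M_d)$ is safe for every $g$.*

## 4 Discussion

Three levels have appeared. No local maximum has a variance below $3\delta^2/16$. On a typical sample, EM can recover from variances down to about $\delta^2/(2\log n)$. On the worst sample it can recover from about $\delta^2/M$. The factor $n$ in $B_n^*(\alpha)$, which comes from a conservative chi-square quantile, thus has exactly the order needed by a stopping rule that must also work in the presence of outliers.

Our bounds concern estimates and iterates, and are not confidence bounds on the true variances. They also leave spurious maxima in place: by Proposition 1, a floor below $3\delta^2/16$ removes none of them. In dimension $d\ge2$, the constant for local maxima is determined up to the factor $(d+4)/(d+1)$, while the sharp constant for the point of no return remains open.

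## A Proofs of propositions

Throughout, $\xi$ is a standard Gaussian variable or vector. The index $k$ is dropped from $t_{jk}$ and $p_{jk}$ when the component is fixed.

**Proof of Proposition 1.**

*The inequality.* Put $z_j=(X_j-\mu_k)/\sigma_k$, $a=-z_i$ and $u_j=z_j+a=(X_j-X_i)/\sigma_k$. By Lemma 1, the $z_j$ have mean $0$ and variance $1$ under $(p_j)$. Since $X_i$ is nearest to $\mu_k$, we have $|a|\le1$.

Suppose that $\Delta=\delta_i/\sigma_k>4/\sqrt3$. As $u_i=0$ and $|u_j|\ge\Delta$ for $j\ne i$,

$$|a|=\Big|\sum_jp_ju_j\Big|\le\frac1\Delta\sum_jp_ju_j^2=\frac{1+a^2}{\Delta}.\tag{4}$$

Together with $|a|\le1$, this forces $|a|<1/\sqrt3$. Hence $1-p_i\le(1+a^2)/\Delta^2<1/4$.

Fix $j\ne i$. Summing over the pairs that avoid $j$, and then keeping only those that contain $i$, we get

$$1-p_j-p_jz_j^2=\sum_{l<l',\ l,l'\ne j}p_lp_{l'}(z_l-z_{l'})^2\ \ge\ p_i\Delta^2(1-p_i-p_j)\ \ge\ 1-p_i-p_j .$$

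Thus $p_jz_j^2\le p_i$, and consequently $t_j\le t_j/t_i=p_j/p_i\le z_j^{-2}$. Inequality (8) of Lemma 1, applied to $P(z)=z(z+3a)$, now gives

$$\sum_{j\ne i}p_j(z_j^2-1)(z_j+3a)^2\ \le\ 3+9a^2.\tag{5}$$

For $j\ne i$ put $\kappa=a/u_j$. Then $|\kappa|<1/4$, $z_j=u_j(1-\kappa)$ and $z_j+3a=u_j(1+2\kappa)$. Since $u_j^2>16/3$,

$$(z_j^2-1)(1+2\kappa)-3>\Big(\frac{16}3(1-\kappa)^2-1\Big)(1+2\kappa)-3=\frac23(1-4\kappa)(2+5\kappa-4\kappa^2)>0 .$$

Multiplying by $u_j^2(1+2\kappa)>0$ yields

$$(z_j^2-1)(z_j+3a)^2>3(z_j+a)(z_j+3a).$$

The right-hand side vanishes for $j=i$, and its mean under $(p_j)$ is $3+9a^2$. This contradicts (5) and proves (2).

*Optimality.* Fix $\tau\in(1/3,1)$. Define the quadratic polynomial $q^*$ and the number $\beta$ by

$$e^{q^*}=(1+\tau)\,\phi\Big(\cdot\,;\frac\tau{1+\tau},\frac\tau{(1+\tau)^2}\Big),\qquad \beta=\frac{1-\tau}\tau\,e^{q^*(1)}.$$

For large $m$, let $c>1$ solve $m\phi(1;c,1)=\beta$, so that $c\sim\sqrt{2\log m}$. The sample consists of $0$, $1$ and $m$ equally spaced points with mean $c$ and variance $1$. These $m$ points lie in $[c-2,c+2]$.

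In the function $F$ of Lemma 1, with $g=2$, write

$$q_2=\log\big(m\phi(\cdot;c,1)\big)+m^{-1/2}Q(\cdot-c),$$

where $Q$ has degree at most two. As $m\to\infty$, the following hold uniformly for $(q_1,Q)$ in a small compact neighbourhood of $(q^*,0)$.

- We have $e^{q_2(1)}\to\beta$ and $e^{q_2(0)}\to0$.
- On $[c-2,c+2]$, $e^{q_2}/m$ is bounded away from zero and $e^{q_1}\to0$. The $m$ points therefore contribute $\sqrt m\,\mathbb EQ(\xi)+o(1)$ to $F$, up to a term depending only on $m$.
- We have $\int e^{q_2}=m+\sqrt m\,\mathbb EQ(\xi)+\frac12\mathbb EQ(\xi)^2+o(1)$.

Up to a term depending only on $m$, $F$ thus converges uniformly to

$$G(q_1)-\tfrac12\mathbb EQ(\xi)^2,\qquad\text{where}\quad G(q)=q(0)+\log\big(e^{q(1)}+\beta\big)-\int e^q .$$

The function $e^{q^*}$ has the same moments of orders $0,1,2$ as the measure with mass $1$ at $0$ and mass $\tau$ at $1$. Hence $q^*$ is a critical point of $G$. In the variable standardized by $q^*$, the point $1$ becomes $\tau^{-1/2}$, and the Hessian of $G$ in the direction $P$ is

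$$\tau(1-\tau)P(\tau^{-1/2})^2-(1+\tau)\,\mathbb EP(\xi)^2 .$$

Expanding $P$ in the orthonormal basis $1,\ z,\ (z^2-1)/\sqrt2$ gives $P(z)^2\le\frac12(3+z^4)\,\mathbb EP(\xi)^2$. The Hessian is therefore negative definite, because

$$1+\tau-\tfrac12\tau(1-\tau)(3+\tau^{-2})=\frac{(3\tau-1)(1+\tau^2)}{2\tau}>0 .$$

So $(q^*,0)$ is a strict local maximum of the limit. By uniform convergence, $F$ has local maxima converging to it, and by Lemma 1 they are local maxima of the likelihood. Along them $\mu_1\to\tau/(1+\tau)<1/2$, so the nearest observation is $0$, whose spacing is $1$. Moreover $\sigma_1^2\to\tau/(1+\tau)^2$, which tends to $3/16$ as $\tau\downarrow1/3$. □

**Proof of Proposition 2.**

(i) By Lemma 2, every iterate satisfies the hypothesis of Lemma 3 with $K=0$ and $D=\sqrt{\pi/2}\,n^2Re^{n/2}$. Whenever $\Lambda=\delta^2/v_r\ge8$, we obtain

$$\frac{v_{r+1}}{v_r}\le8n^2\Lambda^{3/2}e^{(M-\Lambda)/2}.\tag{6}$$

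Put $\Lambda_0=M+7\log M+11$. Since $M\ge3+2\log2$, we have $8\le\Lambda_0\le6M$. The right-hand side of (6) decreases in $\Lambda\geq8$, and $n\le M$. For $\Lambda\ge\Lambda_0$ it is therefore at most $8\cdot6^{3/2}e^{-11/2}<1/2$. The claim follows by induction on $r$.

(ii) Take $X_1=0$, $X_2=1$, and $X_3,\dots,X_n$ equally spaced from $\rho(1-1/n)$ to $\rho$. Then $\delta=1$ and $R=\rho$. For large $n$, the hypotheses of Lemma 4 hold with $\lambda=M-4\log M$, and it remains to check (9).

At the first iterate of that lemma, the second component gives total weight $1/n_2=1/n+O(n^{-2})$ to $\{X_1,X_2\}$. Decomposing its variance between and within the two groups of observations, we find

$$\sigma_2^2=\frac{\rho^2}n\big(1+O(1/n)\big),\qquad \mu_2-X_i=\rho\big(1+O(1/n)\big)\quad(i=1,2),$$

with absolute constants. Hence $(X_i-\mu_2)^2/\sigma_2^2=n+O(1)$ and, for large $n$,

$$n_2\phi_2(X_i)=O\big(n^{3/2}e^{-M/2}\big)\le M^2e^{-M/2}=e^{-\lambda/2}.\qquad\square$$

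**Proof of the Corollary.** In the two deterministic cases, $M\le(2-2\varepsilon)n$ and $M=(2+2\varepsilon)n$ respectively. Both claims follow from (1) and Proposition 2. For a Gaussian mixture with density bounded by $A$, we have $\mathbb P(\delta\le x)\le An^2x$, and $\mathbb P(R>n)\le e^{-n}$ for large $n$. Thus

$$\mathbb P\big(R/\delta>e^{(1/2-\varepsilon)n}\big)\le e^{-n}+An^3e^{-(1/2-\varepsilon)n},$$

and $\varepsilon$ is arbitrary. □

**Proof of Proposition 3.** We have $R=O_{\mathbb P}(\sqrt{\log n})$, and $\delta=n^{-2+o_{\mathbb P}(1)}$ by Lemma 5(i).

On the event of Lemma 5(ii), whose probability is arbitrarily close to one, Lemma 3 applies to every iterate with $D=R$. For $\Lambda=\delta^2/v_r\ge2K+8$, it gives

$$\frac{v_{r+1}}{v_r}\le24\,g\,e^K\frac R{n\delta}\,\Lambda^{3/2}e^{-\Lambda/2}.$$

Fix $\varepsilon>0$. Since $R/(n\delta)\le n^{1+o_{\mathbb P}(1)}$, the right-hand side is at most $1/2$ for all $\Lambda\ge(2+\varepsilon)\log n$, with probability tending to one. By induction on $r$,

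$$\mathbb P\Big(b_g(\mathbf X)\ge\frac{\delta^2}{(2+\varepsilon)\log n}\Big)\to1 .$$

For the converse, use the affine equivariance of EM to relabel and rescale the sample so that the closest pair is $X_1=0$, $X_2=1$. With probability tending to one, $M\le2n$ and, by Lemma 5(i), $|X_j|\ge n^{3/4}/\log n\ge M^{2/3}$ for all $j\ge3$. The standard deviation of these $n-2$ rescaled observations is $S=n^{2+o_{\mathbb P}(1)}$. Lemma 4 then applies with $\lambda=2\log(S/n)=(2+o_{\mathbb P}(1))\log n$. In the original units, $b_g(\mathbf X)\le\delta^2/\lambda$. □

**Proof of Proposition 4.**

(i) Let $I$ index $d$ observations with the largest weights $p_j$, and put $\omega=\sum_{j\notin I}p_j$. We claim that $\omega>\omega_0=1/(d+4)$.

With the notation of Lemma 1, choose an affine function $\ell$ that vanishes at $z_j$ for $j\in I$ and satisfies $\mathbb E\ell(\xi)^2=1$. Then $\mathbb E\ell(\xi)^4\le3$. By (7), $\sum_{j\notin I}p_j\ell(z_j)^2=1$, so the Cauchy–Schwarz inequality gives $\sum_{j\notin I}p_j\ell(z_j)^4\ge1/\omega$. If $\omega\le\omega_0$, then for $j\notin I$,

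$$t_j\le\frac{p_j}{\max_lp_l}\le\frac{d\,\omega}{1-\omega}\le\frac d{d+3}.$$

Inequality (8) with $P=\ell^2$ would give $3(d+4)/(d+3)\le3$. This proves the claim.

Let $Q$ be the quantile function of $\mathbf e'(X_j-\mu_k)$ under $(p_j)$. For $0<u<\omega_0$, the interval $[Q(u),Q(1-\omega_0+u)]$ has mass at least $1-\omega_0$. By the claim it contains $d+1$ projected observations, so its length is at least $w(\mathbf e)$. Hence

$$\mathbf e'\Sigma_k\mathbf e\ge\int_0^{\omega_0}\big(Q(u)^2+Q(1-\omega_0+u)^2\big)\,du\ge\frac{\omega_0\,w(\mathbf e)^2}2 .$$

For the last assertion, take $g=1$ and $d+1$ affinely independent points with projections $1,-1,0,\dots,0$. Then $w(\mathbf e)=2$, and the maximum likelihood estimate has $\mathbf e'\Sigma_1\mathbf e=w(\mathbf e)^2/(2d+2)$.

(ii) Consider a component of $\boldsymbol\theta^{(r)}$ with eigenvalue $v_r$. Put $\Lambda=w^2/v_r$ and $z_j=\Sigma_k^{-1/2}(X_j-\mu_k)$. Let $I$ index $d$ observations with the smallest $|z_j|$, the very smallest being $|z_i|\le\sqrt d$.

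For $j\notin I$, the observations indexed by $I\cup\{j\}$ lie in a slab of width $2\sqrt{v_r}\,|z_j|$, so $|z_j|^2\ge\Lambda/4$. By Lemma 2 and the bound $f\le(2\pi v_r)^{-d/2}$, the next weights satisfy

$$p_j\le\frac{t_j}{t_i}\le e^{d/2-\Lambda/8}\,n^2e^{n/2}\Big(\frac{R^2}{4v_r}\Big)^{d/2}\qquad(j\notin I).$$

The next variance in the direction normal to the hyperplane through $(X_j)_{j\in I}$ is at most $R^2\sum_{j\notin I}p_j$. Therefore

$$v_{r+1}/v_r\le n^3\Lambda^{1+d/2}e^{M_d/2-\Lambda/8}.$$

Since $M_d\ge n$, this is at most $1/2$ for all $\Lambda\ge5M_d$ once $n$ is large in terms of $d$. Induction concludes the proof. □

## B Lemmas

The first two lemmas hold in any dimension, with $z_{jk}=\Sigma_k^{-1/2}(X_j-\mu_k)$. Lemma 1 removes the normalizing constraint by a device of Silverman [12]. Its inequality is a form of the missing information principle [9].

**Lemma 1.** *For strictly concave quadratic polynomials $q_1,\dots,q_g$, put*

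$$F(q_1,\dots,q_g)=\sum_j\log\sum_ke^{q_k(X_j)}-\sum_k\int e^{q_k}.$$

*The local maxima of $F$ and of the likelihood correspond through $e^{q_k}=n\pi_k\phi_k$. At such a point, for each $k$ and each polynomial $P$ of degree at most two,*

$$\sum_jp_{jk}P(z_{jk})=\mathbb EP(\xi),\tag{7}$$

$$\sum_jp_{jk}(1-t_{jk})P(z_{jk})^2\le\mathbb EP(\xi)^2.\tag{8}$$

*Proof.* Write $e^{q_k}=c\,\pi_k\phi_k$ with $c>0$ and $\boldsymbol\theta\in\Theta$. Then $F=\log L(\boldsymbol\theta;\mathbf X)+n\log c-c$, which gives the correspondence. Now add $\varepsilon P(\Sigma_k^{-1/2}(\cdot-\mu_k))$ to $q_k$. The first two derivatives of $F$ at $\varepsilon=0$ are

$$\sum_jt_{jk}P(z_{jk})-n\pi_k\mathbb EP(\xi)\quad\text{and}\quad\sum_jt_{jk}(1-t_{jk})P(z_{jk})^2-n\pi_k\mathbb EP(\xi)^2 .$$

The first vanishes and the second is nonpositive. Taking $P=1$ shows that $n_k=n\pi_k$, and dividing by $n_k$ gives (7) and (8). □

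**Lemma 2.** *Let $\boldsymbol\theta$ be an iterate, and let $p_{jk}$ be the weights from which it was computed. For all $j$ and $k$,*

$$p_{jk}\big(1+|z_{jk}|^2\big)\le1\qquad\text{and}\qquad f(X_j;\boldsymbol\theta)\ge n^{-2}e^{-n/2}\,(\pi R^2/2)^{-d/2}.$$

*Proof.* The first inequality is Cantelli's:

$$1+|z_{jk}|^2=\sum_lp_{lk}(1+z_{jk}'z_{lk})^2\ge p_{jk}(1+|z_{jk}|^2)^2.$$

Let $\Pi$ be the total proportion of the components with $|z_{jk}|^2\le n$. Then $1/n=\sum_k\pi_kp_{jk}\le\Pi+(1-\Pi)/(n+1)$, so $\Pi\ge n^{-2}$. All eigenvalues of the $\Sigma_k$ are at most $R^2/4$, and the second inequality follows. □

From now on $d=1$.

**Lemma 3.** *Suppose that an iterate $\boldsymbol\theta^{(r)}$ satisfies*

$$f(X_j;\boldsymbol\theta^{(r)})\ge D^{-1}\exp(-K\delta_j^2/\delta^2)\quad\text{for all }j,$$

*where $D>0$ and $K\ge0$. Put $\gamma=\min(1,4g/n)$. If $\Lambda=\delta^2/v_r\ge2K+8$, then*

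$$\frac{v_{r+1}}{v_r}\le6\,\gamma\,\frac D\delta\,\Lambda^{3/2}e^{K-\Lambda/2}.$$

*Proof.* Let component $k$ have standard deviation $\sigma=\sqrt{v_r}\le\delta/2$.

We first bound $f$ from above. Any component $l$ has at least three quarters of its weight within $2\sigma_l$ of its mean, and that interval contains at most $1+4\sigma_l/\delta$ observations. Hence $n\pi_l/\sigma_l\le\frac43(1/\sigma_l+4/\delta)\le4/\sigma$. Since also $\sum_l\pi_l/\sigma_l\le1/\sigma$, we get $f\le\gamma/(\sqrt{2\pi}\,\sigma)$.

Let $X_i$ be nearest to $\mu_k$, and put $a=(\mu_k-X_i)/\sigma$ and $y_j=|X_j-X_i|/\delta$. Inequality (4) uses only that $\mu_k$ and $\sigma^2$ are a weighted mean and variance, so $|a|\le2/\sqrt\Lambda$. For $j\ne i$ we have $y_j\geq\delta_j/\delta\ge1$. The next weights thus satisfy

$$p_j\le\frac{t_j}{t_i}\le e^{-\Lambda y_j^2/2+2y_j}\,\frac{f(X_i;\boldsymbol\theta^{(r)})}{f(X_j;\boldsymbol\theta^{(r)})}\le\frac{\gamma D}{\sqrt{2\pi}\,\sigma}\,e^{-\beta y_j^2},\qquad\beta=\frac\Lambda2-K-2\ge2 .$$

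The $m$th observation on either side of $X_i$ has $y_j\ge m$, and $y^2e^{-\beta y^2}$ decreases for $y\ge1$. Therefore

$$\sum_{j\ne i}y_j^2e^{-\beta y_j^2}\le2\sum_{m\ge1}m^2e^{-\beta m^2}\le2.03\,e^{-\beta}.$$

The result follows from $v_{r+1}\le\delta^2\sum_{j\ne i}p_jy_j^2$ and $2.03\,e^2/\sqrt{2\pi}<6$. □

The next lemma builds a run in which a component almost collapses on one observation and then recaptures its neighbour. Trapping EM near a pair of observations is an idea used in [1] to produce critical points.

**Lemma 4.** *Let $n$ exceed an absolute constant, and let $8\le\lambda\le M$. Suppose that $\delta=1$, $X_1=0$, $X_2=1$, and $|X_j|\ge M^{2/3}$ for $j\ge3$. Suppose also that $X_3,\dots,X_n$ have empirical standard deviation $S\ge n^{3/2}$. Consider a two-component run whose starting value satisfies*

$$\log\frac{\pi_1\phi_1(x)}{\pi_2\phi_2(x)}=(1-2x)\log\lambda+\frac{x(1-x)}2 .$$

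*Write $n_k=n\pi_k$ at each iterate. At the first iterate, $n_2=n-1+O(e^{-M})$. If this iterate satisfies*

$$n_2\phi_2(X_i)\le e^{-\lambda/2}\qquad(i=1,2),\tag{9}$$

*then $b_g(\mathbf X)\le1/\lambda$ for every $g\ge2$. Condition (9) holds whenever $\lambda\le2\log(S/n)$.*

*Proof.* Such a starting value exists: take $\sigma_1^2=1/2$, $\sigma_2^2=1$, $\mu_2=0$, and adjust $\mu_1$ and $\pi_1$. Write $t_j=t_{j1}$. Call these weights *confined* if $t_1+t_2\ge1$ and $t_j\le e^{-X_j^2/4}$ for all $j\ge3$. For large $n$, confined weights satisfy

$$\sum_{j\ge3}t_j(1+X_j^2)\le e^{-M}.\tag{10}$$

*Step 1: confinement persists.* After an M-step from confined weights, (10) gives $1\le n_1\le3$, $|\mu_1|\le2$ and $\sigma_1^2\le1/3$. Hence $n_1\phi_1(X_j)\le3e^{-X_j^2}$ for $j\ge3$.

For these $j$ we have $p_{j2}\ge1/(2n)$, so $z_{j2}^2\le2n$ by Lemma 2. As $\sigma_2\le R/2$ and $n_2\geq2$, it follows that $n_2\phi_2(X_j)\ge e^{-n}/R\ge e^{-M}$. The next weights thus satisfy

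$$t_j\le3e^{M-X_j^2}\le e^{-X_j^2/4}\qquad(j\ge3).$$

Moreover $\sigma_2^2\ge(n-2)S^2/(2n)\ge S^2/4$, so that

$$\sup_x\,n_2\phi_2(x)\le n/S\le n^{-1/2}.\tag{11}$$

*Step 2: a trap.* Suppose that the weights are confined and that $t_1,t_2\ge1/2$. After the M-step, $\sigma_1^2\ge p_1p_2\ge1/36$. Thus $n_1\phi_1(X_i)$ exceeds an absolute positive constant for $i=1,2$. By (11) and Step 1, the next weights are again confined with $t_1,t_2\ge1/2$. Both variances stay bounded away from zero forever.

*Step 3: entering the trap.* The initial weights are confined, with $t_1=\lambda/(1+\lambda)$ and $t_2=1/(1+\lambda)$. By (10), the first iterate has

$$n_1=1+O(e^{-M}),\qquad\mu_1=\frac1{1+\lambda}+O(e^{-M}),\qquad\sigma_1^2=\frac\lambda{(1+\lambda)^2}+O(e^{-M})<\frac1\lambda .$$

For $i=1,2$ we get $(X_i-\mu_1)^2/\sigma_1^2\le\lambda+o(1)$, and therefore

$$n_1\phi_1(X_i)\ge\sqrt{\lambda/(2\pi)}\;e^{-\lambda/2-o(1)}\ge e^{-\lambda/2}.$$

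Under (9), the next weights satisfy $t_1,t_2\ge1/2$, and they are confined by Step 1. By Step 2 the run does not degenerate, although $v_1<1/\lambda$.

For $g>2$, split the second component into $g-1$ identical copies, which EM keeps identical. The last assertion of the lemma follows from (11). □

Part (i) of the last lemma is classical [see 13], and we include the short argument.

**Lemma 5.** *Let the sample be i.i.d. from a finite Gaussian mixture, and let $g$ be fixed.*

*(i) Both $n^2\delta$ and its inverse are bounded in probability. With probability tending to one, no third observation lies within $n^{-5/4}$ of the closest pair.*

*(ii) For each $\varepsilon>0$ there is $K$ such that, for large $n$, with probability at least $1-\varepsilon$, every iterate of every run satisfies*

$$f(X_j;\boldsymbol\theta)\ge R^{-1}\exp(-K\delta_j^2/\delta^2)\quad\text{for all }j.$$

*Proof.* Let $f_0$ be the true density and $A=\sup f_0$.

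(i) Let $W$ count the pairs at distance at most $x/n^2$. Then $\mathbb EW\to x\int f_0^2$ and $\operatorname{Var}W\le\mathbb EW+n^3(2Ax/n^2)^2$. Markov's inequality for small $x$ and Chebyshev's inequality for large $x$ give the first claim. The expected number of triples with $|X_i-X_j|\le n^{-2}\log n$ and $|X_i-X_l|\le n^{-5/4}$ is $O(n^{-1/4}\log n)$, which gives the second.

(ii) Below, $C$ denotes constants depending only on $f_0$, $g$ and $\varepsilon$. Put

$$h(x)=\max\Big(n^{-1/2},\int_{x-1}^{x+1}f_0\Big),\qquad h_j=h(X_j)\le1 .$$

A Gaussian density $\phi$ of variance $\sigma^2$ satisfies $\phi(y+u)+\phi(y-u)\ge2\phi(y)e^{-u^2/(2\sigma^2)}$. Integrating over $0\le u\le1/2$ shows that $f_0(y)\le C_0h(x)$ whenever $|y-x|\le1/2$, where $C_0$ depends only on $f_0$. For $\eta\le1/2$, conditioning on $X_j$ and taking a union bound gives

$$\mathbb P\big(\delta_j<\eta/(n^2h_j)\text{ for some }j\big)\le2C_0\eta .$$

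Combine this with (i) and with the Dvoretzky–Kiefer–Wolfowitz inequality [6], by which the empirical distribution function has uniform error $O_{\mathbb P}(n^{-1/2})$. For some $K_0\ge1$, with probability at least $1-\varepsilon$:

- $1/h_j\le C\delta_j/\delta$ for all $j$;
- the empirical and true masses of every interval differ by at most $K_0n^{-1/2}$.

On this event, it suffices to prove that $f(X_j;\boldsymbol\theta)\ge R^{-1}e^{-C/h_j^2}$. If $h_j\le8gK_0n^{-1/2}$, then $n\le C/h_j^2$ and this follows from Lemma 2.

Otherwise, $J=[X_j-1,X_j+1]$ contains at least $nh_j/2$ observations. For the weights that produced $\boldsymbol\theta$, some component $k$ then satisfies $\sum_{X_l\in J}t_{lk}\ge nh_j/(2g)$. Hence $\pi_k\ge h_j/(2g)$, and some $X_l\in J$ has $z_{lk}^2\le2g/h_j$.

The interval with centre $\mu_k$ and half-length $s=h_j/(16gA)$ has empirical mass at most $h_j/(4g)\le\pi_k/2$. It therefore carries at most half of the weight of component $k$, and $\sigma_k^2\ge s^2/2$. Consequently $|z_{jk}|\le|z_{lk}|+1/\sigma_k\le C/h_j$. Since $\sigma_k\le R/2$, we conclude that

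$$f(X_j;\boldsymbol\theta)\ge\pi_k\phi_k(X_j)\ge R^{-1}e^{-C/h_j^2}.\qquad\square$$
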